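\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ba}{\overline{A}}
\newcommand{\U}{\mathcal{U}}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{Targeted Intervention with Strategic Substitutes in Random Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Targeted Intervention with Strategic Substitutes}
\institute{}
\maketitle

\begin{abstract}
A planner spends a budget on shifting incentives in a linear-quadratic network game, and can learn the network only by interviewing agents. When actions are strategic complements and the network is a well-connected random graph, Brown and Patange showed that the distribution of the graph is enough to intervene near-optimally. We determine what interviews are worth when actions are strategic substitutes. We assume a large budget and substitution at a fixed fraction of the stability threshold. The network is a stochastic block model with degrees of order $d\ge\log^5 n$ and a fixed positive semidefinite block matrix with positive entries; this includes $G(n,p)$. We show that the best competitive ratio of an adaptive strategy with $s$ interviews is asymptotically a staircase. It takes a single value, which we identify, throughout each range $d^{k-1}\ll s\ll\min\{d^k,n\}$. For nonsingular block matrices, a snowball sample around one agent attains this value. Consequently $n^{o(1)}$ interviews suffice for near-optimality when $d=n^{o(1)}$. When $d=n^{\Omega(1)}$, we prove that near-optimality requires interviewing all but a vanishing fraction of the agents.
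\end{abstract}

\section{Introduction}

In many networks, effort by one person discourages effort by her neighbors. A farmer experiments less when she can copy the farm next door, and a firm produces less when its direct competitors produce more. These are games of \emph{strategic substitutes}. A planner who changes one agent's incentives in such a game sets off reactions of alternating sign, and a good policy has to take them into account.

Galeotti, Golub, and Goyal \cite{GGG} solve the planner's problem when the network is known. With a large budget, she should target along the first eigenvector of the adjacency matrix under complements, and along the last eigenvector under substitutes. Since networks are expensive to map, Brown and Patange \cite{BP} ask how much of one she actually needs to see. They treat complements in random graphs, where the first eigenvector is close to that of the expected adjacency matrix, and conclude that mapping is often unnecessary.

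Substitutes appear in \cite{BP} only in a footnote, and the method used there cannot reach them. In $G(n,p)$, the last eigenvector is created entirely by the randomness of the edges. The expected matrix says nothing about it, and the last eigenvalue is not separated from the rest. On the other hand, the planner does not have to recover that eigenvector, since many other directions are nearly as good. Can she find one by looking at a small part of the graph? Which part should she look at, and how much welfare does each amount of data buy? We answer these questions for stochastic block models.

\subsection{Contributions}

We consider block models with a fixed number of groups, a positive semidefinite block matrix with positive entries, and degrees of order $d\ge\log^5n$. Examples are $G(n,p)$, assortative planted partitions, and graphs with given expected degrees that take finitely many comparable values. The budget is large, and the strength of substitution is a fixed fraction of the largest stable strength. An \emph{interview} reveals all neighbors of one agent, and interviews may be chosen adaptively.

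Our main result (Theorem~\ref{thm:main}) gives the exact limiting value of interviews. For a nonsingular block matrix there are explicit constants $\rho_0<\rho_1<\cdots$, tending to $1$, such that
\[
d^{k-1}\ll s\ll\min\{d^k,n\}
\quad\Longrightarrow\quad
\text{best competitive ratio with $s$ interviews}\to\rho_k .
\]
The value $\rho_k$ is attained by interviewing everyone within distance $k-1$ of a single agent. Further interviews, however they are chosen, add nothing until their number has grown by a factor of order $d$ or has reached order $n$. For a singular block matrix, $\rho_k$ is replaced by its maximum with the value of targeting whole groups.

Our second result (Theorem~\ref{thm:census}) shows that if $d\ge n^\alpha$ for a fixed $\alpha>0$, then leaving out any constant fraction of the agents loses a constant fraction of welfare in expectation. Together, the two results settle when the conclusion of \cite{BP} extends to substitutes in these models. If $d=n^{o(1)}$, then $n^{o(1)}$ interviews are enough for a ratio tending to $1$. If $d=n^{\Omega(1)}$, then $(1-o(1))n$ are necessary.

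The staircase also holds for the edge queries and random neighbor queries of \cite{BP}, up to logarithmic factors in the locations of the steps (Theorem~\ref{thm:queries}). The losses involved can be large. In $G(n,1/2)$ at $80\%$ of the stability threshold, the best blind intervention obtains about $8.3\%$ of optimal welfare. One interview raises this to about $20.4\%$, and $o(n)$ further interviews leave it there.

We do not determine the ratio inside a transition, where $s$ is a constant multiple of $d^k$ or $n$. We also do not treat small budgets or heavy-tailed degrees.

\subsection{Related Work}

The role of the lowest eigenvalue in games of substitutes was identified by Bramoull\'e, Kranton, and D'Amours \cite{BKD}. Besides \cite{BP}, interventions computed from a random graph model are studied by Parise and Ozdaglar \cite{PO} and by Klopp and Noskov \cite{KN}. In these works the strength of interaction is of order $1/d$, so the fluctuation of the adjacency matrix around its mean is a vanishing perturbation. In our models substitutes remain stable up to strength of order $1/\sqrt d$, where that fluctuation determines the optimum. The value of network data for seeding a diffusion is studied in \cite{AMS,EEMR}. Zhang, Parasnis, and Amin \cite{ZPA} poll agents to set common prices in a game of complements.

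Our problem is also one of finding an approximate extreme eigenvector from queries. Lower bounds for matrices with a planted spike are given for matrix-vector queries in \cite{SER} and for entry queries in \cite{CGW}. Recent sublinear algorithms \cite{BMR,MW} allow additive error $\epsilon n$ or $\epsilon\norm{A}_F$, far above the scale $\sqrt d$ that matters here. Closest in spirit is the reduction from adaptive matrix-vector algorithms to block Krylov methods in \cite{Chewi}. It relies on rotational invariance, which neither graphs nor interviews have. We are not aware of an earlier exact result of the kind proved here.

Several of our tools are borrowed. The snowball intervention is a version of the Alon--Boppana test vector \cite{Nilli}; what is new is that no adaptive strategy beats it. The isometry in Section~\ref{sec:main} is Popescu's Poisson kernel \cite{Popescu}, and our use of it follows the bound of Haagerup and de la Harpe \cite{HH} for nilpotent contractions. The resolvent expansion is in the style of \cite{KKP}, and the truncation arguments are a form of the small-ball method \cite{KM}. Lemma~\ref{lem:nogaps} is a no-gaps delocalization statement in the sense of Rudelson and Vershynin \cite{RV} (see also \cite{ERS}), for approximate edge eigenvectors of possibly sparse graphs.

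\section{Model and Preliminary Results}

\subsection{Setting}

We use the game of \cite{GGG,BP}. There are $n$ agents on an undirected graph with adjacency matrix $A$, whose eigenvalues are $\lambda_1(A)\ge\dots\ge\lambda_n(A)$. Agent $v$ chooses $a_v\in\R$ and receives
\[
b_va_v-\tfrac12a_v^2+\beta\sum_uA_{uv}a_ua_v .
\]
Throughout, $\beta<0$. Let $M=I-\beta A$. The game is \emph{stable} if $M$ is positive definite, that is, if $|\beta|<1/|\lambda_n(A)|$. Its unique equilibrium is then $M^{-1}b$, with social welfare $\frac12\norm{M^{-1}b}^2$.

\subsection{Targeted Intervention}

A planner with budget $C$ replaces $b$ by $b+\sqrt C\,y$, where $\norm y\le1$. We call $y$ an \emph{intervention}. It yields welfare
\[
W(y)=\tfrac12\norm{M^{-1}(b+\sqrt C\,y)}^2 ,
\]
and its \emph{competitive ratio} is $W(y)/\max_{\norm x\le1}W(x)$. We set the ratio to $0$ if the game is not stable. We assume that the budget is large, meaning $\norm b^2=o(C)$.

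\begin{definition}[Strategies]
A strategy with $s$ interviews knows $\beta$, $b$, $C$, and the distribution of $A$. It adaptively chooses at most $s$ agents, sees the row of $A$ of each, and outputs an intervention. It may be randomized and has unlimited computation. Its \emph{transcript} consists of its random choices and the rows it has seen.
\end{definition}

All limits are as $n\to\infty$. A random quantity is $o(1)$ if it tends to $0$ in probability, with matrices measured in spectral norm. ``With high probability'' means with probability tending to $1$.

\subsection{Random Graph Models}

\begin{definition}[Block Models]
Fix $m$, positive fractions $\pi_1,\dots,\pi_m$ summing to $1$, and a symmetric $m\times m$ matrix $P$ with positive entries. Each agent $v$ has a known group $\tau(v)$, and group $i$ has $n_i=(\pi_i+o(1))n$ agents. Each pair $u\ne v$ is an edge independently with probability $\ba_{uv}=pP_{\tau(u)\tau(v)}$. We assume $d:=np\ge\log^5n$ and $p\to p_0\ge0$ with $p_0\max_{ij}P_{ij}<1$.
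\end{definition}

We define the diagonal of $\ba$ by the same formula. We write $\Pi_i$ for the coordinate projection onto group $i$ and $\Pi_S$ for that onto a set $S$ of agents. Let $\U$ be the space of vectors that are constant on each group. The projections onto $\U$ and its orthogonal complement are $\Pi_\U$ and $\Pi_\perp$, and we write $y_\U=\Pi_\U y$ and $y_\perp=\Pi_\perp y$.

If $P$ has a negative eigenvalue, then $\lambda_n(\ba)$ is of order $-d$, while $\norm{A-\ba}=O(\sqrt d)$. For $\beta=-\theta/|\lambda_n(\ba)|$ with fixed $\theta\in(0,1)$, we get $M^{-1}=(I-\beta\ba)^{-1}+o(1)$. As in \cite{BP}, the last eigenvector of $\ba$ is then near-optimal with no interviews. \emph{From now on we assume that $P$ is positive semidefinite.} The answer in this case is expressed through an infinite weighted forest.

\begin{definition}[The Forest]
The vertices of $\mathcal T$ are the words $\omega=(i_0,\dots,i_\ell)$ with letters in $[m]$. Such a word has \emph{depth} $\ell$ and \emph{type} $i_\ell$. A word $\omega$ of type $j$ is joined to each extension $\omega i$ by an edge of weight
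\[
\sigma_{ij}=\sqrt{\pi_iP_{ij}(1-p_0P_{ij})}.
\]
Let $X$ be the weighted adjacency operator on $\ell^2(\mathcal T)$, and let $\Lambda=\norm X$.
\end{definition}

We fix $\theta\in(0,1)$ and set
\[
\beta=-\frac{\theta}{\Lambda\sqrt d},\qquad
f(x)=\Big(\frac{1-\theta}{1-\theta x/\Lambda}\Big)^2\quad\text{for }x\le\Lambda .
\]
We extend $f$ to a nonnegative continuous function on $\R$ that vanishes at infinity. Let $Z$ have zero diagonal and entries $Z_{uv}=(\ba_{uv}-A_{uv})/\sqrt d$, and put
\[
H=\ba/\sqrt d\succeq0,\qquad T=Z-H .
\]

\begin{lemma}\label{lem:reduce}
We have $\norm Z\le\Lambda+o(1)$ and $\lambda_n(A)=-(\Lambda+o(1))\sqrt d$. Uniformly over $\norm y\le1$, the competitive ratio of $y$ is $y^\top f(T)y+o(1)$.
\end{lemma}

Thus $\theta$ is the strength of substitution as a fraction of the stability threshold.\footnote{Positive definiteness of $M$ is also the standing assumption of \cite{BP}. The stronger condition $|\beta|\lambda_1(A)<1$ used in \cite{GGG} forces $\theta\to0$ here. In that limit $M=I+|\beta|\ba+o(1)$, and every unit vector orthogonal to $\U$ is near-optimal.}

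\begin{definition}[Levels]
Let $\rho_k$ be the largest eigenvalue of the finite principal submatrix of $f(X)$ indexed by the words of depth at most $k$. Let $\gamma_n=\norm{\Pi_\U\,\E f(T)\,\Pi_\U}$.
\end{definition}

By Lemma~\ref{lem:reduce}, $\gamma_n$ is within $o(1)$ of the best expected ratio of a fixed intervention that is constant on groups. It matters only when $P$ is singular.

\begin{lemma}\label{lem:levels}
We have $0<\rho_0<\rho_1<\dots<1$ and $\rho_k\to1$. Moreover $\limsup\gamma_n<1$, and $\gamma_n\to0$ if $P$ is nonsingular.
\end{lemma}

\section{Optimal Interventions with Limited Information}\label{sec:main}

Our main theorem identifies $\rho_k$ as the value of seeing $k$ steps into the network, and shows how many interviews this takes.

\begin{theorem}\label{thm:main}
Let $P$ be positive semidefinite, and fix $k\ge0$.
\begin{enumerate}
\item Every strategy with $o(\min\{d^k,n\})$ interviews has competitive ratio at most $\max\{\rho_k,\gamma_n\}+o(1)$.
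\item If $d^{k-1}=o(n)$, some strategy with $O(d^{k-1})$ interviews (none if $k=0$) has competitive ratio $\max\{\rho_k,\gamma_n\}+o(1)$. The ratio $\rho_k+o(1)$ is obtained by interviewing the agents within distance $k-1$ of one agent.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:count}
Let $P$ be positive definite, and fix $k\ge1$ and $\rho\in(\rho_{k-1},\rho_k)$. The least number of interviews with which a strategy can reach competitive ratio $\rho$ with probability at least $2/3$ is $\Theta(\min\{d^{k-1},n\})$.
\end{corollary}

All proofs are in Appendix~\ref{app:proofs}. The idea is to orient each observed pair away from the endpoint that was interviewed first. For any strategy, the resulting matrix behaves like the operator that moves one step away from the root in $\mathcal T$. This lets us transport the planner's output into the forest without changing its welfare, and it then remains to bound the depth that the output can reach.

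Let $S=\{v_1,v_2,\dots\}$ be the interviewed agents in order. Define $L$ by
\[
L_{uv_t}=Z_{uv_t}\quad\text{for }u\notin\{v_1,\dots,v_t\},
\]
with all other entries zero. Then $Z=L+L^\top+Z'$, where $Z'$ is supported on $S^c\times S^c$. Given the transcript, the entries of $Z'$ above the diagonal are independent and have their original laws. Put $L_{ij}=\Pi_iL\Pi_j/\sigma_{ij}$.

\begin{lemma}\label{lem:iso}
For every strategy with $o(n)$ interviews,
\[
L_{ij}^\top L_{i'j'}=\mathbf 1\{(i,j)=(i',j')\}\,\Pi_j\Pi_S+o(1).
\]
Moreover, $L\Pi_\U$, $L^\top\Pi_\U$, and $\Pi_S\Pi_\U$ are $o(1)$.
\end{lemma}

Let $\Phi(Y)=\sum_{ij}L_{ij}YL_{ij}^\top$. Lemma~\ref{lem:iso} gives $\norm{\Phi(I)}\le1+o(1)$. From here on we divide $L$ and the $L_{ij}$ by $\max\{1,\norm{\Phi(I)}^{1/2}\}$. This changes them by $o(1)$ and ensures $\Phi(I)\preceq I$. For $\omega=(i_0,\dots,i_\ell)$, define
\[
L_\omega=L_{i_\ell i_{\ell-1}}\cdots L_{i_1i_0}\Pi_{i_0},\qquad
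D=(I-\Phi(I))^{1/2},\qquad
(Jy)_\omega=DL_\omega^\top y .
\]
Thus $J$ maps $\R^n$ to $\ell^2(\mathcal T)\otimes\R^n$, and is determined by the transcript. Operators on $\ell^2(\mathcal T)$ act on the first factor.

\begin{lemma}\label{lem:transfer}
The map $J$ is an isometry, and the part of $Jy$ at depths greater than $k$ has squared norm $y^\top\Phi^{k+1}(I)y$. If $y$ is the output of a strategy with $o(n)$ interviews, then
\[
y^\top f(T)y=\langle Jy_\perp,f(X)Jy_\perp\rangle+y_\U^\top\,\E[f(T)]\,y_\U+o(1).
\]
\end{lemma}

The last ingredient is that each application of $L$ spreads a vector over about $d$ times as many coordinates, until it covers a constant fraction of the graph. After $k$ applications almost none of the vector lies on $S$, and $L$ vanishes on vectors supported outside $S$.

\begin{lemma}\label{lem:depth}
For every strategy with $o(\min\{d^k,n\})$ interviews, $\Phi^{k+1}(I)=o(1)$.
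\end{lemma}

\section{When a Census Is Necessary}

If $d\ge n^\alpha$, the staircase has only finitely many steps below $s=n$. Theorem~\ref{thm:main} leaves open whether interviewing, say, half of the agents could then be near-optimal. It cannot.

\begin{theorem}\label{thm:census}
Let $P$ be positive semidefinite, and let $d\ge n^\alpha$ for a fixed $\alpha>0$. For every $\delta\in(0,1)$ there is $c>0$ such that, for all large $n$, every strategy with $(1-\delta)n$ interviews has expected competitive ratio at most $1-c$.
\end{theorem}

A near-optimal intervention must be an approximate eigenvector of $Z$ with eigenvalue $\Lambda$. The planner can ensure this only by putting almost no weight on agents she has not interviewed, because the edges among them are still random. The following lemma shows that the two requirements conflict.

\begin{lemma}\label{lem:nogaps}
Let $d\ge n^\alpha$ and $\delta\in(0,1)$. There is $\eta>0$ such that, with high probability,
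\[
\norm{(\Lambda-Z)y}+\norm{\Pi_Ry}\ge\eta
\]
for all unit vectors $y$ and all sets $R$ of at least $\delta n$ agents.
\end{lemma}

\begin{corollary}\label{cor:dichotomy}
Let $P$ be positive semidefinite. If $d=n^{o(1)}$, competitive ratio $1-o(1)$ is attainable with $n^{o(1)}$ interviews. If $d=n^{\Omega(1)}$, it requires $(1-o(1))n$ interviews.
\end{corollary}

\section{Edge Queries and Random Neighbor Queries}

Brown and Patange consider two finer ways to access the graph. An \emph{edge query} asks whether a given pair is adjacent, and a \emph{random neighbor query} returns a uniformly random neighbor of a given agent. These allow the planner to learn a little about many agents. Up to logarithmic factors in the number of queries, she gains nothing by doing so.

\begin{theorem}\label{thm:queries}
Let $P$ be positive semidefinite, fix $k\ge0$, and put $N=\min\{d^k,n\}$. Every adaptive strategy with $o(nN/\log n)$ edge queries and $o(dN/\log n)$ random neighbor queries has competitive ratio at most $\max\{\rho_k,\gamma_n\}+o(1)$. If $d^{k-1}=o(n)$, this ratio is attained with $O(nd^{k-1})$ edge queries, or with $O(d^k\log n)$ random neighbor queries.
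\end{theorem}

In the proof we interview every agent who takes part in many queries, and show that the remaining answers can be replaced by fresh coin flips with a negligible effect on welfare.

\section{Example: $G(n,p)$ Graphs}

For $G(n,p)$ the forest is a single infinite path with equal weights, and the levels depend only on $\theta$.

\begin{proposition}\label{prop:gnp}
Let $\mu=(1-\sqrt{1-\theta^2})/\theta$. For $G(n,p)$, $\rho_k$ is the largest eigenvalue of the matrix with entries
\[
F_{ij}=\frac{(1-\mu)^3}{1+\mu}\sum_{r=0}^{\min\{i,j\}}(i+j-2r+1)\,\mu^{i+j-2r},\qquad 0\le i,j\le k .
\]
For fixed $\theta$, we have $1-\rho_k=\Theta(k^{-2})$.
\end{proposition}

At $\theta=0.8$ this gives $\rho_0=1/12$, $\rho_1=(11+\sqrt{73})/96\approx0.204$, and $\rho_2\approx0.33$. For small fixed $\epsilon$, a ratio of $1-\epsilon$ takes on the order of $\min\{d^{\Theta(1/\sqrt\epsilon)},n\}$ interviews. If $d=n^\alpha$ with $0<\alpha<1$, the best ratio available from $o(n)$ interviews tends to $\rho_{\lceil1/\alpha\rceil}$. If $p$ is constant, it tends to $\rho_1$.

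\appendix

\section{Omitted Proofs}\label{app:proofs}

The facts about $X$ and the published results that we use are collected in Appendix~\ref{app:prelim}. Constants may depend on all fixed parameters. We write $q_{uv}=\E Z_{uv}^2$. For distinct $u$ in group $i$ and $v$ in group $j$, we have $q_{uv}=(\sigma_{ij}^2+o(1))/n_i=\Theta(1/n)$ and $|Z_{uv}|\le d^{-1/2}$.

\subsubsection*{Proof of Lemma~\ref{lem:reduce}.}
For real $z>\Lambda$, apply Theorem~\ref{thm:norm}(1) with $h_u=g_{\tau(u)}(z)$. By \eqref{eq:qve}, it gives $\norm Z\le z+o(1)$. Hence $\norm Z\le\Lambda+o(1)$. Since $H\succeq0$ has rank at most $m$, we have $\lambda_{m+1}(Z)\le\lambda_1(T)\le\norm Z$. The limiting spectral distribution of $Z$ charges every neighborhood of $\Lambda$, so $\lambda_1(T)=\Lambda+o(1)$.

Now $-A/\sqrt d=T+o(1)$, which gives the claim about $\lambda_n(A)$. It also gives $M=I-\theta T/\Lambda+o(1)$, and so $(1-\theta)^2M^{-2}=f(T)+o(1)$. As $\norm b^2=o(C)$,
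\[
2(1-\theta)^2W(y)/C=y^\top f(T)y+o(1)
\]
uniformly in $y$. The maximum of the right side is $1+o(1)$. \qed

\subsubsection*{Proof of Lemma~\ref{lem:iso}.}
Let $s=o(n)$ be the allowed number of interviews; we may assume $s\ge1$. We draw the answers in advance. For each $i,j$, let $Y_{ij}$ be an $n_i\times s$ matrix whose entries are independent copies of $(pP_{ij}-\mathrm{Ber}(pP_{ij}))/(\sigma_{ij}\sqrt d)$. Its rows are indexed by group $i$. Suppose that $v$ is the $t$th agent of group $j$ to be interviewed. For each $u\ne v$ in group $i$ who has not yet been interviewed, set $Z_{uv}=\sigma_{ij}(Y_{ij})_{ut}$. This generates the transcript with the correct law.

Let $\iota_j:\R^n\to\R^s$ send $e_v$ to $e_t$ for such $v$, and all other basis vectors to zero. Then $L_{ij}=Y_{ij}\iota_j-E_{ij}$, where $E_{ij}$ holds the skipped entries. These lie in $S\times S$ and were never read, so they are independent and centered given the transcript. Theorem~\ref{thm:norm}(1), applied to the symmetric dilation of $E_{ij}$ with $h_u=\sqrt{n/s}$, shows that
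\begin{equation}\label{eq:stack}
L_{ij}=Y_{ij}\iota_j+o(1).
\end{equation}

The matrix $Y_i=[Y_{i1}\ \cdots\ Y_{im}]$ has $o(n)$ columns, and the entries of each column have a common variance $(1+o(1))/n_i$. A Gaussian matrix with these variances has all singular values $1+o(1)$. Each singular value $\varsigma$ of $Y_i$ contributes the eigenvalues $(1\pm\sqrt{1+4\varsigma^2})/2$ to
\[
\begin{pmatrix}I&Y_i\\Y_i^\top&0\end{pmatrix},
\]
and the other eigenvalues equal $1$. By Theorem~\ref{thm:norm}(2), every nonpositive eigenvalue of this matrix is $(1-\sqrt5)/2+o(1)$. Therefore $Y_i^\top Y_i=I+o(1)$. Since $\iota_j^\top\iota_j=\Pi_j\Pi_S$, the first claim follows for $i=i'$. For $i\ne i'$ the product is zero.

Let $x\in\U$ be a unit vector. Then $\norm{\Pi_Sx}=O(\sqrt{s/n})$, and $Lx=L\Pi_Sx=o(1)$. Given the first $t-1$ interviews and the choice of $v_t$, the coordinate $(L^\top x)_{v_t}$ is centered with variance $O(1/n)$. So $\E\norm{L^\top x}^2=O(s/n)$. As $\dim\U=m$, this proves the second claim. \qed

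\subsubsection*{Proof of Lemma~\ref{lem:transfer}.}
The matrix $D$ commutes with every $\Pi_i$. Hence the sum of $L_\omega D^2L_\omega^\top$ over the words of depth $\ell$ is $\Phi^\ell(I)-\Phi^{\ell+1}(I)$. Each $L_{ij}$ is strictly triangular in the order of interviews, so $\Phi^\ell(I)=0$ for $\ell>|S|$. The first two claims follow by telescoping. From the definition of $J$ and $L=\sum\sigma_{ij}L_{ij}$ we also get
\begin{equation}\label{eq:intertwine}
V^\top J=JL^\top,\qquad \Pi_iJ=J\Pi_i ,
\end{equation}
where $V$ and the projections $\Pi_i$ on the forest are defined in Appendix~\ref{app:forest}.

Fix a large constant $K\ge1$. The functions $x\mapsto1/(z-x)$ with $|\mathrm{Im}\,z|\ge K$ span a dense subspace of $C_0(\R)$, since a finite measure is determined by its Stieltjes transform on that set. So it is enough to prove the last claim with $f$ replaced by one of them. By conjugation, take $\mathrm{Im}\,z\ge K$. Let $G=(z-T)^{-1}$, so that $\norm G\le1$. Let $\E'$ denote expectation given the transcript. Define $\Gamma$ and $\Xi$ on $\R^n$ by \eqref{eq:gamma}, and put
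\[
B=z-L-L^\top-\Xi\,\Pi_{S^c}.
\]
Since $\mathrm{Im}\,g_i(z)<0$, each of $B$, $B+H$, and $\Gamma^{-1}+H$ has imaginary part at least $I$. Their inverses therefore have norm at most $1$.

\emph{Step 1: averaging over the unseen edges.} We show that
\begin{equation}\label{eq:dyson}
\E'G=(B+H)^{-1}+o(1).
\end{equation}
Fix unit vectors $x,y$ and distinct $u,v\in S^c$. Put $w=Z_{uv}$ and $\Delta=e_ue_v^\top+e_ve_u^\top$. Let $G^\circ$ be the resolvent with $w$ set to zero, which is conditionally independent of $w$. For a vector $\xi$, write $|\xi|_{uv}=|\xi_u|+|\xi_v|$. The identity
\begin{equation}\label{eq:resolvent}
G-G^\circ=wG^\circ\Delta G=wG\Delta G^\circ
\end{equation}
shows that $|Gy|_{uv}$ and $|G^\circ y|_{uv}$ are within a factor of $2$, and that
\[
(Gy)_v=(G^\circ y)_v+w(G^\circ\Delta G^\circ y)_v+O(w^2|G^\circ y|_{uv}).
\]
Multiply by $w$, take expectations, and use \eqref{eq:resolvent} to return to $G$. This yields
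\[
\E'[w(Gy)_v]=q_{uv}\,\E'\big[G_{vv}(Gy)_u+G_{vu}(Gy)_v\big]+O\Big(\frac{\E'|Gy|_{uv}}{n\sqrt d}\Big).
\]
Now multiply by $x_u$ and sum over ordered pairs. The left side becomes $x^\top\E'[Z'G]y$. The errors total $O(d^{-1/2})$, because $\sum_{u,v}|x_u||Gy|_{uv}\le2n$. The terms with $G_{vu}$ total $O(\E'\norm G_F/n)=O(n^{-1/2})$ by Cauchy--Schwarz.

For the main term, Theorem~\ref{thm:global} and $\operatorname{rank}H\le m$ give $\frac1n\tr(\Pi_iG)=\pi_ig_i(z)+o(1)$. Since $|S|=o(n)$,
\[
\max_{u\in S^c}\Big|\sum_{v\in S^c}q_{uv}G_{vv}-\Xi_{uu}\Big|=o(1).
\]
This maximum is bounded, so its conditional expectation is also $o(1)$. All these estimates are uniform in $x$ and $y$. Thus $\E'[Z'G]=\Xi\,\Pi_{S^c}\E'G+o(1)$. Substituting into $(z-T)G=I$ gives $(B+H)\E'G=I+o(1)$, which is \eqref{eq:dyson}.

\emph{Step 2: factoring $B$.} Lemma~\ref{lem:iso} gives $L^\top\Gamma L=\Xi\,\Pi_S+o(1)$. As $z=\Gamma^{-1}+\Xi$,
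\[
B=\Gamma^{-1}-L-L^\top+\Xi\,\Pi_S=(I-L^\top\Gamma)\,\Gamma^{-1}(I-\Gamma L)+o(1).
\]
We have $\norm\Gamma\le1/K$, so for large $K$ the outer factors are inverted by Neumann series. Comparing with \eqref{eq:factor} and using \eqref{eq:intertwine},
\[
B^{-1}=(I-\Gamma L)^{-1}\Gamma(I-L^\top\Gamma)^{-1}+o(1)=J^\top(z-X)^{-1}J+o(1).
\]

\emph{Step 3: the mean.} By Lemma~\ref{lem:iso}, both $B\Pi_\U$ and $\Pi_\U B$ equal $\Gamma^{-1}\Pi_\U+o(1)$. Also $H\Pi_\perp=0$, and $\Gamma^{-1}+H$ commutes with $\Pi_\U$. Multiplying by $B+H$ therefore verifies that
\begin{equation}\label{eq:blocks}
(B+H)^{-1}=\Pi_\perp B^{-1}\Pi_\perp+\Pi_\U(\Gamma^{-1}+H)^{-1}\Pi_\U+o(1).
\end{equation}
The second term does not depend on the strategy. Applying \eqref{eq:dyson} and \eqref{eq:blocks} to the strategy with no interviews shows that it equals $\Pi_\U\E[G]\Pi_\U+o(1)$.

\emph{Step 4: concentration.} Let $y$ be the output of the strategy. It remains to show that $y^\top Gy$ is close to its conditional mean. By \eqref{eq:resolvent},
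\[
y^\top(G-G^\circ)y=2w(G^\circ y)_u(G^\circ y)_v+O(w^2|G^\circ y|_{uv}^2).
\]
Taking second moments and returning to $G$,
\[
\E'|y^\top(G-G^\circ)y|^2=O(1/n)\,\E'\big[|(Gy)_u|^2|(Gy)_v|^2+|Gy|_{uv}^4/d\big].
\]
The sum over all pairs is $O(1/n+1/d)$. By the Efron--Stein inequality, this bounds the conditional variance of $y^\top Gy$. \qed

\subsubsection*{A Truncation Estimate.}
The proofs of Lemmas~\ref{lem:depth} and~\ref{lem:nogaps} share the following bounds. Fix $\epsilon>0$. For $r\ge1$, put
\[
\nu=\min\{rd,n\},\qquad\psi(t)=\min\{t^2,1/(\epsilon\nu)\}.
\]
Let $\xi=\sum_vx_v\zeta_v$, where $\norm x\le1$ and $\norm x_\infty\le r^{-1/2}$, and the $\zeta_v$ are independent and centered with $|\zeta_v|=O(d^{-1/2})$ and variance $O(1/n)$. Then $\E\xi^4=O(n^{-2}+(nrd)^{-1})=O(1/(n\nu))$. Since $\psi(t)\ge t^2-\epsilon\nu t^4$,
\begin{equation}\label{eq:trunc}
\E\psi(\xi)\ge\E\xi^2-O(\epsilon/n).
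\end{equation}
Next, let $\xi_u$ be any independent variables with $\sum_u\E\xi_u^2=O(1)$. Then $\sum_u\E\psi(\xi_u)^2=O(1/(\epsilon\nu))$, and the lower tail bound for sums of nonnegative variables gives
\begin{equation}\label{eq:tail}
\Pr\Big[\sum_u\psi(\xi_u)\le\sum_u\E\psi(\xi_u)-\epsilon\Big]\le\exp(-\Omega(\epsilon^3\nu)).
\end{equation}
The implied constants do not depend on $\epsilon$.

\subsubsection*{Proof of Lemma~\ref{lem:depth}.}
If $k=0$ then $L=0$, so assume $k\ge1$. Let $s$ be the allowed number of interviews, and let $Y$ be one of the matrices $Y_{ij}$ in \eqref{eq:stack}. Recall that $\norm Y\le1+o(1)$. Write $\norm x_{(t)}$ for the norm of the $t$ largest coordinates of $x$ in absolute value. We first claim that, for deterministic $r\ge1$ and $t=o(\min\{rd,n\})$,
\begin{equation}\label{eq:spread}
\sup\big\{\norm{Yx}_{(t)}:\norm x\le1,\ \norm x_\infty\le r^{-1/2}\big\}=o(1).
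\end{equation}

Put $r_\ell=rd^{\ell/2}$, and split $x$ into $2k+1$ pieces. For $0\le\ell<2k$, piece $\ell$ holds the coordinates with absolute value in $(r_{\ell+1}^{-1/2},r_\ell^{-1/2}]$, and piece $2k$ holds the rest. Piece $\ell$ has at most $r_\ell\sqrt d$ nonzero coordinates; for the last piece this uses $s\le d^k$. Replacing $r$ by $r_\ell$, it suffices to prove \eqref{eq:spread} for vectors with at most $r\sqrt d$ nonzero coordinates.

This class contains an $\epsilon$-net of size $\exp(O_\epsilon(\min\{s,r\sqrt d\log n\}))=\exp(o(\nu))$. By \eqref{eq:trunc} and \eqref{eq:tail}, with high probability every $x$ in the net has $\sum_u\psi((Yx)_u)\ge\norm x^2-O(\epsilon)$. For these $x$,
\[
\norm{Yx}_{(t)}^2\le\frac t{\epsilon\nu}+\norm{Yx}^2-\sum_u\psi((Yx)_u)\le O(\epsilon)+o(1).
\]
The bound on $\norm Y$ extends this to the whole class. As $\epsilon$ is arbitrary, \eqref{eq:spread} follows.

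Next we show by induction on $\ell\le k$ that, for every word $\omega$ of depth $\ell$,
\begin{equation}\label{eq:induct}
\sup_{\norm x\le1}\norm{L_\omega x}_{(t)}=o(1)\quad\text{whenever }t=o(N_\ell),\quad N_\ell=\min\{d^\ell,n\}.
\end{equation}
For $\ell=0$ we have $t=0$. For $\ell\ge1$, write $L_\omega=L_{ij}L_{\omega'}$ and set $r=\lfloor\sqrt{tN_\ell}/d\rfloor$. Then $r=o(N_{\ell-1})$ and $t=o(\min\{(r+1)d,n\})$. By induction, the $r$ largest coordinates of $L_{\omega'}x$ have norm $o(1)$. The others are at most $(r+1)^{-1/2}$ in absolute value. The map $\iota_j$ increases neither norm in \eqref{eq:spread}, so \eqref{eq:stack} and \eqref{eq:spread} complete the step.

Finally, if $\omega$ has depth $k$, then $\norm{L_{ij}L_\omega x}\le\norm{\Pi_SL_\omega x}\le\norm{L_\omega x}_{(s)}$. By \eqref{eq:induct} this is $o(1)$ uniformly over $\norm x\le1$. There are finitely many words of depth $k+1$, so $\Phi^{k+1}(I)=o(1)$. \qed

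\subsubsection*{Proof of Theorem~\ref{thm:main}.}
For the first part, Lemmas~\ref{lem:transfer} and~\ref{lem:depth} show that $Jy_\perp$ is within $o(1)$ of a vector supported at depths at most $k$. By Lemmas~\ref{lem:reduce} and~\ref{lem:transfer}, the ratio is at most $\rho_k\norm{y_\perp}^2+\gamma_n\norm{y_\U}^2+o(1)$.

For the second part, the same lemmas show that a suitable fixed unit vector in $\U$ has ratio $\gamma_n+o(1)$. To attain $\rho_k$, choose a unit vector $\xi\in\ell^2(\mathcal T)$ supported at depths at most $k$ with $\langle\xi,f(X)\xi\rangle=\rho_k$. We may take it to be supported in one tree, say on words starting with $j$. Fix an agent $v$ in group $j$, and let $S_\ell$ be the set of agents within distance $\ell$ of $v$. If $k\ge1$, interview $v$ first and then the rest of $S=S_{k-1}$ in breadth-first order. With high probability all degrees are $O(d)$, so $|S_\ell|=O(d^\ell)$; the strategy stops if this bound fails. Put $x_\omega=L_\omega e_v$ and $y=\sum_\omega\xi_\omega x_\omega$, and output $y/\norm y$.

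Outside the rows in $S_{\ell+1}$, the entries of $L\Pi_{S_\ell}$ are $O(p/\sqrt d)$. That part of the matrix has squared Frobenius norm $O(n|S_\ell|p^2/d)=O(d^{\ell+1}/n)$, which is $o(1)$ for $\ell+1\le k-1$. By induction, if $\omega$ has depth $\ell\le k-1$, then $x_\omega$ is within $o(1)$ of a vector supported on $S_\ell\subseteq S$. It is also supported on the group given by the type of $\omega$. Applying Lemma~\ref{lem:iso} repeatedly, we get $L_\omega^\top x_\omega=e_v+o(1)$ for every word of depth at most $k$ that starts with $j$.

Row $v$ of $L$ is zero, so $De_v=e_v$, and hence $(Jx_\omega)_\omega=e_v+o(1)$. Since $\norm{Jx_\omega}\le1$, this forces $Jx_\omega=e_\omega\otimes e_v+o(1)$. Therefore $Jy=\xi\otimes e_v+o(1)$ and $\norm y=1+o(1)$. Also $y_\U=o(1)$, because $\Pi_\U L$ and $\Pi_\U e_v$ are $o(1)$. By Lemmas~\ref{lem:reduce} and~\ref{lem:transfer}, the ratio is $\rho_k+o(1)$. \qed

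\subsubsection*{Proof of Lemma~\ref{lem:nogaps}.}
We work on the event $\norm Z\le2\Lambda$. Let $r_*=\lfloor n/\sqrt d\rfloor$, and call a vector \emph{sparse} if it has at most $r_*$ nonzero coordinates.

\emph{Step 1: approximate eigenvectors are far from sparse.} Set $r_0=0$ and $r_{\ell+1}=\min\{\lfloor(r_\ell+1)\sqrt d\rfloor,r_*\}$. Since $d\ge n^\alpha$, this sequence reaches $r_*$ in a bounded number of steps. Fix $\ell$. Consider a set $Q$ of size $r_{\ell+1}$ and vectors $x',x''$ of norm at most $1$, with disjoint supports in $Q$ and $\norm{x''}_\infty\le(r_\ell+1)^{-1/2}$. We claim that, uniformly over these choices,
\begin{equation}\label{eq:leak}
\norm{\Pi_{Q^c}Z(x'+x'')}\ge c_1\norm{x''}-o(1)
\end{equation}
for a constant $c_1>0$.

Use the truncation estimate with $r=r_\ell+1$. For fixed $Q,x',x''$, the variables $\xi_u=(Z(x'+x''))_u$ with $u\notin Q$ are independent, and there are at least $n/2$ of them. Obtain $\tilde\xi_u$ by resampling the entries that multiply $x''$. We have $\psi(\xi_u-\tilde\xi_u)\le2\psi(\xi_u)+2\psi(\tilde\xi_u)$, and \eqref{eq:trunc} applies to $\xi_u-\tilde\xi_u$. Hence
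\[
\sum_{u\notin Q}\E\psi(\xi_u)\ge c_1^2\norm{x''}^2-O(\epsilon).
\]
The choices of $Q$ and of the supports, together with $\epsilon$-nets for $x'$ and $x''$, number $\exp(O_\epsilon(r_{\ell+1}\log n))=\exp(o(\nu))$. So \eqref{eq:tail} and a union bound prove \eqref{eq:leak}.

Let $y$ be a unit vector, and let $t_\ell$ be its norm outside its $r_\ell$ largest coordinates. Take $Q$ to be its $r_{\ell+1}$ largest coordinates, let $x'$ be its restriction to the $r_\ell$ largest, and let $x''=\Pi_Qy-x'$. We have
\[
\Pi_{Q^c}Z\Pi_Qy=\Pi_{Q^c}(Z-\Lambda)y+\Pi_{Q^c}(\Lambda-Z)\Pi_{Q^c}y .
\]
Thus \eqref{eq:leak} gives
\[
t_\ell\le\norm{x''}+t_{\ell+1}\le c_1^{-1}\norm{(\Lambda-Z)y}+(1+3\Lambda/c_1)\,t_{\ell+1}+o(1).
\]
Start from $t_0=1$ and iterate a bounded number of times. We obtain $\eta_0>0$ such that, with high probability, every unit $y$ with $\norm{(\Lambda-Z)y}\le\eta_0$ is at distance at least $\eta_0$ from all sparse vectors.

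\emph{Step 2: approximate eigenvectors cannot vanish on $R$.} We may assume $|R|=\lceil\delta n\rceil$. Take $\kappa\in(0,1)$ with $\kappa\le\eta_0/4$, to be chosen small. The limiting spectral distribution of $Z$ has no atom at $\Lambda$. So for small $\kappa$, with high probability $Z$ has at most $\delta n/4$ eigenvalues in $[\Lambda-\kappa,\infty)$. Let $\mathcal E_R$ be the span of the eigenvectors of the principal submatrix $Z_{R^cR^c}$ with eigenvalues in this range. By interlacing, $\dim\mathcal E_R\le\delta n/4$ for every $R$. Choose a $\kappa$-net of the unit ball of $\mathcal E_R$ of size at most $(3/\kappa)^{\dim\mathcal E_R}$, depending only on $Z_{R^cR^c}$.

Suppose that a unit vector $y$ vanishes on $R$ and has $\norm{(\Lambda-Z)y}\le\kappa^2$. Then $y$ is within $\kappa$ of $\mathcal E_R$, and so within $2\kappa$ of a net point $x$. By Step 1, $x$ is at distance at least $\eta_0/2$ from all sparse vectors. Moreover,
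\begin{equation}\label{eq:small}
\norm{\Pi_RZx}\le(1+4\Lambda)\kappa .
\end{equation}

Fix $R$, condition on $Z_{R^cR^c}$, and fix a net point $x$ this far from sparse. The coordinates $(Zx)_u$ with $u\in R$ are independent. In each, the contribution from outside the $r_*$ largest coordinates of $x$ has variance $\Omega(\eta_0^2/n)$, and its summands are at most $(dr_*)^{-1/2}=o(n^{-1/2})$ in absolute value. By the Berry--Esseen theorem,
\[
\Pr\big[|(Zx)_u|\le t/\sqrt n\big]\le O(t/\eta_0)+o(1).
\]
If \eqref{eq:small} holds, at least half of these coordinates are $O(\kappa/\sqrt{\delta n})$. For small $\kappa$ and large $n$, this has probability at most $2^n(K\kappa)^{\delta n/2}$, where $K$ does not depend on $\kappa$. A union bound over $R$ and over the nets with $\dim\mathcal E_R\le\delta n/4$ gives
\[
2^n(3/\kappa)^{\delta n/4}\,2^n(K\kappa)^{\delta n/2}=\big(4(3K^2\kappa)^{\delta/4}\big)^n,
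\]
which tends to zero for small $\kappa$. So with high probability no such $y$ exists.

Finally, suppose a unit vector $y$ violates the lemma. Then $y'=\Pi_{R^c}y/\norm{\Pi_{R^c}y}$ vanishes on $R$ and has $\norm{(\Lambda-Z)y'}\le(1+3\Lambda)\eta/(1-\eta)$. For small $\eta$ this is at most $\kappa^2$, a contradiction. \qed

\subsubsection*{Proof of Theorem~\ref{thm:census}.}
Put $z=\Lambda/\theta$, so that $\sqrt{f(x)}=(z-\Lambda)/(z-x)\le1$ for $x\le\Lambda$. Since $T\preceq Z$ and inversion reverses the order on positive definite matrices,
\[
f(T)\preceq(z-\Lambda)(z-T)^{-1}+o(1)\preceq(z-\Lambda)(z-Z)^{-1}+o(1).
\]
On $[-\Lambda,\Lambda]$ we have $(z-\Lambda)/(z-x)\le1-c_0(\Lambda-x)^2$, where $c_0=1/(2\Lambda(z+\Lambda))$. So, uniformly over unit $y$,
\begin{equation}\label{eq:loss}
y^\top f(T)y\le1-c_0\norm{(\Lambda-Z)y}^2+o(1).
\end{equation}
We may take expectations here, because $\norm Z\le n$ always and $\norm Z=O(1)$ outside an event of probability $n^{-3}$. This much does not use $d\ge n^\alpha$.

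Let $y$ be the output of the strategy. By Lemma~\ref{lem:reduce} we may assume $\norm y=1$. Summing the conditional variances of the coordinates of $Z'y$ gives
\[
\E\norm{(\Lambda-Z)y}^2\ge\E\sum_{u,v\in S^c}q_{uv}y_v^2=\Omega(\delta)\,\E\norm{\Pi_{S^c}y}^2 .
\]
Lemma~\ref{lem:nogaps} with $R=S^c$ gives $\E\norm{(\Lambda-Z)y}^2+\E\norm{\Pi_{S^c}y}^2\ge\eta^2/2-o(1)$. Hence $\E\norm{(\Lambda-Z)y}^2$ is bounded away from zero, and \eqref{eq:loss} finishes the proof. \qed

\subsubsection*{Proof of Lemma~\ref{lem:levels}.}
The operator $f(X)=(1-\theta)^2\sum_{t\ge0}(t+1)(\theta X/\Lambda)^t$ has positive entries within each tree. By Perron--Frobenius, $\rho_k$ is positive and strictly increasing. Finitely supported vectors are dense, so its limit is $\norm{f(X)}=1$.

For a fixed unit vector $y$ we have $\E\norm{(\Lambda-Z)y}^2\ge\Lambda^2$. So \eqref{eq:loss} gives $\limsup\gamma_n<1$. If $P$ is nonsingular, then $H\succeq\Omega(\sqrt d)\,\Pi_\U$, and the second term in \eqref{eq:blocks} is $o(1)$. Thus $\Pi_\U\E[G]\Pi_\U\to0$, and the density argument in that proof gives $\gamma_n\to0$. \qed

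\subsubsection*{Proof of Corollaries~\ref{cor:count} and~\ref{cor:dichotomy}.}
Let $s_n\le n$ be the least number of interviews in Corollary~\ref{cor:count}. If $s_n/\min\{d^{k-1},n\}\to0$ along a subsequence, this contradicts the first part of Theorem~\ref{thm:main} for $k-1$. If it tends to infinity along a subsequence, then $d^{k-1}=o(n)$ there, and this contradicts the second part.

If $d=n^{o(1)}$, the second part of Theorem~\ref{thm:main} gives ratio $\rho_k+o(1)$ with $n^{o(1)}$ interviews for each fixed $k$. Letting $k\to\infty$ slowly enough proves the first claim of Corollary~\ref{cor:dichotomy}. The second claim follows from Theorem~\ref{thm:census}. \qed

\subsubsection*{Proof of Theorem~\ref{thm:queries}.}
With high probability all degrees are $\Theta(d)$. An interview can then be simulated by $n$ edge queries, or by $O(d\log n)$ random neighbor queries with failure probability $o(1/n)$. This proves attainability.

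For the other direction, simulate a random neighbor query by testing uniformly random partners until an edge is found. This takes $O(n/d)$ edge queries in expectation. By Markov's inequality, we may therefore assume that the strategy makes only edge queries, at most $t=o(nN/\log n)$ of them, and repeats none. Choose $\epsilon_n\ge\log^{-2}n$ with $\epsilon_n\log n\to0$ and $t/(\epsilon_nn)=o(N)$.

We run the strategy inside a simulator that can interview agents in a graph $A^\flat$ drawn from the block model. If an endpoint of the queried pair $\{u,v\}$ has been interviewed, the simulator answers $A^\flat_{uv}$. Otherwise it calls the query \emph{light} and answers with a private $\mathrm{Ber}(\ba_{uv})$ coin. Once an agent has taken part in $\lceil\epsilon_nn\rceil$ light queries, it interviews her. The simulator uses at most $2t/(\epsilon_nn)=o(N)$ interviews, so Theorem~\ref{thm:main} bounds the ratio of its output on $A^\flat$.

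Let $A$ be $A^\flat$ with the light pairs overwritten by the coins. Whether a query is light depends only on the queries so far. Hence each answer has the correct law given the earlier answers, and $A$ and the output have the same joint law as in a real run. Now $A-A^\flat$ is the final value of a matrix martingale, in the filtration that reveals each answer and also reveals $A^\flat_{uv}$ at each light query. Its increments have norm at most $1$. Its predictable quadratic variation is diagonal, with entries $O(\epsilon_nd)$. By Theorem~\ref{thm:freedman}, with high probability
\[
\norm{A-A^\flat}=O\big(\sqrt{\epsilon_nd\log n}+\log n\big)=o(\sqrt d).
\]
So the matrices $M^{-1}$ of the two graphs differ by $o(1)$, and so do the ratios of the output. \qed

\subsubsection*{Proof of Proposition~\ref{prop:gnp}.}
Rescale the path to have unit weights, so that $\Lambda=2$. Put $z=2/\theta=\mu+1/\mu$. Define Chebyshev polynomials by $U_0=1$, $U_1=x$, and $U_{\ell+1}=xU_\ell-U_{\ell-1}$. Then $U_\ell(X)e_0=e_\ell$, and $1/(z-x)=\sum_\ell\mu^{\ell+1}U_\ell(x)$ on $[-2,2]$. Differentiating in $z$ gives
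\[
f(x)=\frac{(z-2)^2}{(z-x)^2}=\frac{(1-\mu)^3}{1+\mu}\sum_{\ell\ge0}(\ell+1)\mu^\ell U_\ell(x).
\]
The identity $U_iU_j=\sum_{r=0}^{\min\{i,j\}}U_{i+j-2r}$ now shows that $\langle e_i,f(X)e_j\rangle=F_{ij}$.

The path on $k+1$ vertices has top eigenvalue $x_k=2\cos(\pi/(k+2))$. The function $f$ is convex on $[-2,2]$, so Jensen's inequality and the chord bound give
\[
f(x_k)\le\rho_k\le1-\tfrac14(1-f(-2))(2-x_k).
\]
Both sides are $1-\Theta(k^{-2})$. \qed

\section{Further Preliminaries}\label{app:prelim}

\subsection{The Resolvent of the Forest}\label{app:forest}

Let $\Pi_i$ also denote the projection onto words of type $i$. Define $Ve_\omega=\sum_i\sigma_{ij}e_{\omega i}$ for $\omega$ of type $j$, so that $X=V+V^\top$. Let $g_j(z)=\langle e_{(j)},(z-X)^{-1}e_{(j)}\rangle$. The subtree below a word of type $i$ is a copy of the tree rooted at $(i)$. So the Schur complement formula gives
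\begin{equation}\label{eq:qve}
\frac1{g_j(z)}+\sum_i\sigma_{ij}^2\,g_i(z)=z\qquad\text{for }z\notin[-\Lambda,\Lambda].
\end{equation}
Put
\begin{equation}\label{eq:gamma}
\Gamma=\sum_ig_i(z)\Pi_i,\qquad\Xi=\sum_j\Big(\sum_i\sigma_{ij}^2g_i(z)\Big)\Pi_j=z-\Gamma^{-1}.
\end{equation}
Then $V^\top\Gamma V=\Xi$, and so $z-X=(I-V^\top\Gamma)\Gamma^{-1}(I-\Gamma V)$. For large $\mathrm{Im}\,z$ it follows that
\begin{equation}\label{eq:factor}
(z-X)^{-1}=(I-\Gamma V)^{-1}\Gamma(I-V^\top\Gamma)^{-1}.
\end{equation}

Let $\chi$ be the probability measure with Stieltjes transform $\sum_j\pi_jg_j$. It is symmetric because $\mathcal T$ is bipartite. We use two more properties of it.

First, $\chi$ has no atom at $\Lambda$. For real $z>\Lambda$ all $g_i(z)$ are positive, so \eqref{eq:qve} shows that they stay bounded as $z\downarrow\Lambda$.

Second, $\Lambda$ is in the support of $\chi$. Suppose that the support lies in $[-\Lambda',\Lambda']$. Each $e_\omega$ is entrywise at most a multiple of $X^\ell e_{(j)}$ for some $\ell$ and $j$. Since $X$ has nonnegative entries, $\limsup_t\norm{X^te_\omega}^{1/t}\le\Lambda'$. So the spectral measure of every $e_\omega$ is supported in $[-\Lambda',\Lambda']$, and $\Lambda\le\Lambda'$.

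\subsection{Imported Results}

The first statement below combines Theorem 1.4 of \cite{BBvH} (proved in \cite{BvH}) with Lehner's formula, Lemma 2.4 of \cite{BBvH}. The second is the spectrum universality theorem of \cite{BvH}. In the notation of those papers we have $\sigma=O(1)$, $\sigma_*\le v=O(n^{-1/2})$, and $R=O(d^{-1/2})$, and we take $t=5\log n$.

\begin{theorem}[\cite{BBvH,BvH}]\label{thm:norm}
Let $Y$ be a symmetric matrix of order $O(n)$ with zero diagonal. Suppose that its entries above the diagonal are independent and centered, with absolute value $O(d^{-1/2})$ and variance $O(1/n)$, where $d\ge\log^5n$. Each of the following holds with probability at least $1-n^{-3}$ for large $n$.
\begin{enumerate}
\item For any positive numbers $h_u$,
\[
\norm Y\le\max_u\Big(\frac1{h_u}+\sum_v\E[Y_{uv}^2]\,h_v\Big)+O(\log^{-1/6}n).
\]
\item For a deterministic symmetric $Y_0$, the spectra of $Y_0+Y$ and $Y_0+\tilde Y$ are within Hausdorff distance $O(\log^{-1/6}n)$, where $\tilde Y$ is the centered Gaussian matrix with the same covariances as $Y$.
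\end{enumerate}
\end{theorem}

Next is Wigner's law for a block variance profile; see \cite{Shl} for the Gaussian case and \cite{Zhu} for the moment count with sparse entries. Since the entries of $Z$ are $o(1)$, only closed walks that traverse each edge of a tree twice contribute to $\frac1n\tr(\Pi_iZ^t)$ in the limit. Their total weight tends to $\pi_i\langle e_{(i)},X^te_{(i)}\rangle$.

\begin{theorem}\label{thm:global}
For each $i$ and each non-real $z$, $\frac1n\tr(\Pi_i(z-Z)^{-1})\to\pi_ig_i(z)$ in probability. In particular, the spectral distribution of $Z$ converges weakly to $\chi$ in probability.
\end{theorem}

\begin{theorem}[Matrix Freedman Inequality \cite{Tropp}]\label{thm:freedman}
Let $Y$ be the final value of a martingale of symmetric $n\times n$ matrices that starts at $0$. Suppose that its increments have norm at most $1$ and that its predictable quadratic variation has norm at most $v$. Then
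\[
\Pr[\norm Y\ge t]\le2n\exp\Big(-\frac{t^2/2}{v+t/3}\Big).
\]
\end{theorem}

\end{document}
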